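# Reinforcement Learning with Bounded Local Diameter: Possible on the Line, Impossible in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted reinforcement learning without resets in Markov decision processes (MDPs) with countably many states. Each state has an observable *size*, such as a queue length, which changes by at most one per step, and at most $w_n$ states have size $n$. The diameter of such an MDP is in general infinite. We replace it by the *local diameter*, the expected time that a suitable policy needs to reduce the size by one.

If $w_n=o(\log n)$, a finite local diameter suffices for learning. An algorithm that knows neither the dynamics nor the local diameter has sublinear regret with respect to all stable policies. If in addition every state can be reached in time linear in its size, regret $\tilde O(\sqrt T)$ is attainable against policies under which the size has exponential tails. The logarithmic threshold is sharp: for every $c>0$ and a suitable finite number of actions, widths $w_n\ge c\log n$ allow MDPs of local diameter one that force linear regret.

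A second lower bound holds in the planar lattice with diagonal moves. Here transitions are deterministic, every move can be reversed in one step, and the learner knows the rewards and the transition graph. Only the labels of a large but fixed number of actions are unknown. Still, with high probability, any learner never returns to its initial state. Hence, on lattices with bounded jumps, a finite local diameter guarantees sublinear regret exactly in dimension one.

**Keywords:** undiscounted reinforcement learning, countable state space, diameter, regret, lower bounds

## 1. Introduction

Consider an MDP $M$ with a countable state space $\mathcal S$ and a finite set of $A$ actions. Choosing an action produces a random reward in $[0,1]$ and a random next state, with unknown distributions that depend on the current state and the action. The learner follows a single trajectory $s_1,s_2,\dots$ from an initial state $s_1=o$. We write $R_T$ for its total reward in the first $T$ steps.

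For finite MDPs, Jaksch, Ortner and Auer (2010) showed that a finite *diameter* suffices for regret of order $\sqrt T$. They also suggested that such a condition is needed, because an exploring learner must be able to get back from wherever its mistakes have taken it. However, a finite diameter asks for much more than the ability to repair a mistake, and it excludes even a single queue with an unbounded buffer. In such a queue each mistake may be cheap to repair, although the travel time between states is unbounded. This paper asks whether that weaker property is enough.

We assume that the learner is given a *size* function $|\cdot|:\mathcal S\to\mathbb N=\{0,1,\dots\}$ with the following properties. The state $o$ is the only state of size $0$. Every transition changes the size by at most one. *Level* $n$, the set of states of size $n$, has at most $w_n$ elements, where $w=(w_n)$ is a known nondecreasing sequence of positive integers, the *widths*.

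**Definition 1** *The* local diameter *of $M$ is*
$$D(M):=\sup_{s\ne o}\ \inf_\pi\ \mathbb E\big[\text{number of steps that }\pi\text{ takes from }s\text{ to level }|s|-1\big].$$

A learner who knew $M$ could thus make up for any increase in size within $D(M)$ steps on average. The difficulty is that the repair itself has to be learned. Trying to repair one mistake may cause further mistakes, in states that have never been seen before.

We call a (possibly history-dependent) policy *stable* if $\mathbb E_\pi|s_t|/t\to0$. The benchmark and the expected regret of an algorithm $\mathfrak A$ are
$$\rho^*(M):=\sup_{\pi\text{ stable}}\ \limsup_{t\to\infty}\frac{\mathbb E_\pi R_t}{t},\qquad \Delta(M,\mathfrak A,T):=T\rho^*(M)-\mathbb E_{\mathfrak A}R_T .$$
Algorithms may know the horizon $T$.

Some restriction to stable policies is unavoidable. On $\mathcal S=\mathbb N$ with $A=2$, let one randomly chosen action in each state move up with reward $1$, and let the other move down (or stay at $0$) with reward $0$. Moving up forever earns $T$. A learner errs with probability $1/2$ in each new state, and therefore earns at most $3T/4$ in expectation.

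We show that the answer to our question depends on the geometry of the state space. For widths $o(\log n)$, a learner eventually builds, by luck, a barrier behind which it can learn safely. For widths of order $\log n$ it may be lost forever. The same can happen in the plane, under conditions that otherwise look very favorable.

### 1.1 Relation to Previous Work

The bound of Jaksch et al. (2010) has been improved to the minimax rate, and the diameter has been replaced by the span of the optimal bias (Bartlett and Tewari, 2009; Fruit et al., 2018a; Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). Fruit et al. (2018b) allow an infinite diameter caused by unreachable states. All these bounds depend on the number of states and say nothing when it is infinite.

Work on infinite or very large state spaces usually supplies a means of not getting lost. Lim and Auer (2012) provide a reset action. Liu et al. (2022) use a known stabilizing policy outside a finite set. Shah et al. (2020) stabilize systems with an unknown Lyapunov function, but they query a simulator. Adler and Subramanian (2023) bound the Bayesian regret in parametric families under ergodicity assumptions on the policies that the learner may play. Anselmi et al. (2022) remove the dependence on the state space from the leading regret term for a queue in which large states are rare under every policy. Ryabko and Hutter (2008) show that a recoverability condition suffices if the environment comes from a known *countable* class.

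Our upper bounds use no reset, simulator, stabilizing policy or parametric model. Our lower bounds show that recoverability alone is not enough in dimension two. We are not aware of earlier results that locate this boundary.

Several tools come from elsewhere. Our algorithm uses optimistic Q-learning with batched updates, following Strehl et al. (2006) and Zhang et al. (2020). A learner pushed outward by unfamiliar states resembles the excited random walk of Benjamini and Wilson (2003). The planar lower bound adapts the idea of building reliable devices from unreliable parts (von Neumann, 1956), in the hierarchical form used by Gács (1986) and Aliferis et al. (2006). In our case the device is a one-way street, and its faults are the learner's lucky guesses. Lemma 13 is a simple direct product inequality in the spirit of Drucker (2012).

## 2. Results

The algorithms in the first two theorems know $\mathcal S$, the actions, the size function, $w$ and $T$. They do not know the local diameter.

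**Theorem 2** *Let $w_n=o(\log n)$. There is an algorithm $\mathfrak A$ such that every MDP $M$ with finite local diameter satisfies*
$$\limsup_{T\to\infty}\ \Delta(M,\mathfrak A,T)/T\le 0 .$$

If it is also possible to travel outward efficiently, the usual rate is recovered.

**Theorem 3** *Let $w_n=o(\log n)$. There are an absolute constant $c$ and an algorithm $\mathfrak A$ with an integer parameter $L$ for which the following holds. Suppose that $D(M)\le D$ and that every state $s$ can be reached from $o$ in at most $D|s|$ expected steps. Then for all $L\ge L_0(D,A,w)$, all $T\ge2$ and all policies $\pi$,*
$$\mathbb E_\pi R_T-\mathbb E_{\mathfrak A}R_T\ \le\ A\,L^{c}\sqrt T\log^2(AT)+T\cdot\mathbb P_\pi\Big\{\max_{t\le T}|s_t|>L\Big\}.$$

For $L=\lceil\log^2T\rceil$ and large $T$, this is $\tilde O(\sqrt T)$ against every policy with $\sup_t\mathbb E_\pi e^{\lambda|s_t|}<\infty$ for some $\lambda>0$. The value of $L_0$ given by our proof is very large. Remark 12 shows that a delay exponential in the width cannot be avoided.

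The condition on the widths is sharp.

**Theorem 4** *Let $w_n\ge c\log n$ for some $c>0$ and all large $n$, and let $\eta\in(0,1)$. There are a number of actions $A$ and a random MDP $M$, with widths $w$, known rewards and $D(M)=1$, such that for every algorithm and every $T$,*
$$\mathbb E_M\,\Delta(M,\mathfrak A,T)\ge(1-\eta)T-1 .$$

The MDPs in Theorem 4 jump to a uniformly random state of a neighboring level, so the theorem does not apply to lattices with bounded jumps. These need a different construction, which is our main lower bound.

**Theorem 5** *For every $\eta\in(0,1)$ there are a number of actions $A$, a fixed graph $\Gamma$ on a subset of $\mathbb N^2$, and a random MDP $M$ on its vertices, with $o=(0,0)$ and $|s|=\|s\|_\infty$, such that:*

1. *Transitions are deterministic, follow edges of $\Gamma$ (or stay at $o$), and change each coordinate by at most one.*
2. *Every edge of $\Gamma$ can be traversed in either direction in one step, and $D(M)=1$.*
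3. *The reward is $1$ in $o$ and $0$ elsewhere, and $\rho^*(M)=1$.*
4. *Only the labeling of the actions in each state is random.*

*Every algorithm, with probability at least $1-\eta$, leaves $o$ in its first step and never returns. In particular, $\mathbb E_M\Delta(M,\mathfrak A,T)\ge(1-\eta)T-1$ for all $T$.*

By Fatou's lemma, both lower bounds give for each algorithm a single MDP with $\limsup_T\Delta/T\ge1-\eta$.

**Corollary 6** *Fix integers $b,k\ge1$. Consider the MDPs on known subsets of $\mathbb N^k$ that start at the origin, change each coordinate by at most $b$ per step, and have finite local diameter for the size $\lceil\|s\|_\infty/b\rceil$. Sublinear regret is attainable in all of them, for every finite number of actions, if and only if $k=1$.*

Indeed, for $k=1$ the widths are at most $b$. For $k\ge2$ the class contains the MDPs of Theorem 5.

The distinction also shows in finite systems. For one queue, the bound of Theorem 3 does not depend on the buffer size. Cutting off the MDP of Theorem 5 at size $B$ gives a finite communicating MDP in which the regret is nearly $T$ for all $T\le B$.

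## 3. The HOME Algorithm

Both upper bounds rest on a procedure HOME that returns to $o$ in an unknown MDP.

### 3.1 Episodes

For an integer guess $d\ge1$ of the local diameter, set
$$j=j(d):=\lceil e^{10d^2}\rceil,\qquad \tau:=10dj,\qquad \gamma:=\frac1{40\tau}.$$
An *episode at level* $\ell\ge1$ starts in a state of size $\ell$. It ends with *success* when level $\max\{\ell-j,0\}$ is reached. It ends with *failure* when level $\ell+j$ is reached, or when $\tau$ steps have passed without success.

### 3.2 Attempts

An *attempt* with *ceiling* $n$ (Figure 1) acts at random near the ceiling and learns below it. Its confidence requirements grow with the distance from the ceiling, but not with the number of states. Because of this choice, the luck needed will be exponential in $w_n$ and not in $w_n\log w_n$.

> **ATTEMPT$(n,d)$**, started in a state of size at most $n$.
>
> **Initialization.** For $1\le\ell\le n-j$ set $m_\ell:=\gamma^{-3}(n-\ell+1)$. Create an *entry* $Q^\ell_h(s,a):=1$ for every $1\le h\le\tau$, every state $s$ with $\big||s|-\ell\big|<j$, and every action $a$.
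>
> **Play episodes**, stopping as soon as $o$ is reached or $n^3w_n$ steps have been used. In an episode at level $\ell$:
>
> 1. If $\ell>n-j$ (a *top episode*), choose actions uniformly at random. If the episode fails, stop.
> 2. Otherwise, at step $h$ in state $s$:
>    - Choose an action $a$ maximizing $Q_h^\ell(s,a)$ and observe $s'$.
>    - Record a *target* for this entry. It is $1$ if the episode now succeeds, $0$ if it now fails, and $\max_{a'}Q^\ell_{h+1}(s',a')$ otherwise.
>    - Each entry collects its targets in batches of sizes $m_\ell,m_\ell+1,\dots$. When a batch is complete, set the entry to $\min\{1,\text{batch mean}+\gamma\}$.

*Figure 1: One attempt to return to $o$.*

Lemma 10 below provides a number $C(d)\ge j(d)$ that depends only on $d$ and $A$. Let $d(n)$ be the largest $d\le n$ with $C(d)\,w_n\le\frac12\log n$, or $1$ if there is none.

HOME, started in $s$, first sets $n:=|s|$. Until $o$ is reached, it runs ATTEMPT$(n,d(n))$ and then increases $n$ by $j(d(n))$. An attempt ends at size at most $n+j$, so the next one starts at or below its own ceiling.

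## 4. Analysis of HOME (Proof of Theorem 2)

Section 4.1 shows that a known MDP allows episodes to succeed with probability $4/5$. Section 4.2 shows that the learner comes close to this success rate. Section 4.3 deduces that only $O(w_n)$ top episodes have to be survived by luck. Sections 4.4 and 4.5 turn this into bounds on the return time and on the regret.

### 4.1 Descending in a Known MDP

**Lemma 7** *If $d\ge D(M)$, then from every state $s\neq o$ some deterministic policy makes the episode succeed with probability at least $4/5$.*

**Proof** Since the action set is finite, there is a stationary deterministic policy that minimizes the expected time to level $|s|-1$ from all higher states simultaneously (Puterman, 1994, Section 7.3). From level $|s|+i$ this time is at most $(i+1)d$. Run this policy from $s$ until it descends, and let $|s|+Y$ be the largest size seen. The descent takes at least $Y+1$ steps, so $\mathbb E[Y+1]\le d$.

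Let $0\le i\le j$. If $Y\ge j$, more than $j$ steps remain when level $|s|+i$ is first reached. By Markov's inequality,
$$\mathbb P\{Y\ge j\}\le\mathbb P\{Y\ge i\}\,\frac{(i+1)d}{j}.$$
Therefore
$$d\ \ge\ \sum_{i=0}^{j}\mathbb P\{Y\ge i\}\ \ge\ \frac{j\,\mathbb P\{Y\ge j\}}{d}\sum_{i=0}^j\frac1{i+1},$$
which gives $\mathbb P\{Y\ge j\}\le d^2/(j\log j)$.

Now perform $\min\{j,|s|\}$ such descents in a row. Level $|s|+j$ is reached with probability at most $d^2/\log j\le1/10$. The total time exceeds $\tau$ with probability at most $1/10$. ∎

### 4.2 Learning Below the Ceiling

Fix an attempt with $d\ge D(M)$, and ignore its time limit for now. For each entry $(\ell,h,s,a)$, draw in advance an independent sequence of next states. The $i$-th use of the entry reads the $i$-th element. Top episodes use separate randomness. This does not change the law of the process.

Let $Q_h^{\ell,*}(s,a)$ be the largest possible success probability after choosing $a$ in $s$ at step $h$. The *ideal target* of a transition is its target computed with $Q^*$ in place of $Q$. It is a fixed function of the next state and has mean $Q^{\ell,*}_h(s,a)$. Let $G$ be the event that in every batch of every pre-drawn sequence, the average ideal target is at least this mean minus $\gamma$.

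**Lemma 8** $\mathbb P(G)\ge\exp(-4j\tau Aw_n)$.

**Proof** By Hoeffding's inequality, an entry belonging to level $\ell$ violates the condition with probability at most
$$\sum_{i\ge m_\ell}e^{-2\gamma^2i}\le\gamma^{-2}e^{-2(n-\ell+1)/\gamma}\le2^{-(n-\ell+1)}.$$
At most $2j\tau Aw_n$ entries belong to each level, and different entries are independent. The claim follows from $1-x\ge e^{-2x}$ on $[0,\frac12]$. ∎

**Lemma 9** *On $G$, for every $\ell\le n-j$ and every $K$, at most $K/4+B_\ell$ of the first $K$ episodes at level $\ell$ fail, where $B_\ell:=2j\tau Aw_nm_\ell$.*

**Proof** By induction over the updates, $Q\ge Q^*$ holds at all times on $G$. By Lemma 7, the entry used in the first step of an episode thus has value at least $4/5$.

Suppose an entry is used $\nu$ times in these $K$ episodes. During its first batch, the values used sum to at most $m_\ell$. A completed batch of size $i$ and mean $y$ makes the value at most $y+\gamma$ for the next $i+1$ uses, and $(i+1)y\le iy+\gamma i$. Hence, for this entry,
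$$\sum(\text{values used})\le m_\ell+\sum(\text{targets})+2\gamma\nu .$$

Sum this over the entries belonging to level $\ell$. Within an episode, each target except the last equals the value used in the next step, so these terms cancel. We obtain
$$\tfrac45K\le B_\ell+\#\{\text{successes}\}+2\gamma\tau K .$$
Since $2\gamma\tau=1/20$, this is the claim. ∎

### 4.3 The Success Probability of an Attempt

**Lemma 10** *There is a number $C(d)\ge j(d)$, depending only on $d$ and $A$, with the following property. If $d\ge D(M)$ and $n\ge C(d)$, then* ATTEMPT$(n,d)$ *reaches $o$ with probability at least $e^{-C(d)w_n}$ from every state of size at most $n$.*

**Proof** Assume $G$. Consider an initial run of completed episodes in which $o$ has not been reached and no top episode has failed. Let $K_\ell$ and $F_\ell$ count its episodes and failures at level $\ell$. Then $F_\ell\le K_\ell/4+B_\ell$ for all $\ell\le n$, where we put $B_\ell:=0$ for $\ell>n-j$.

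A success lowers the size by $j$, and a failure raises it by at most $j$. So a success halves $\psi(\ell):=2^{(\ell-n)/j}$, and a failure at most doubles it. Summing the changes of $\psi$ gives
$$0\le1+\sum_\ell\psi(\ell)\Big(F_\ell-\frac{K_\ell-F_\ell}2\Big)\le1+\sum_\ell\psi(\ell)\Big(\frac32B_\ell-\frac{K_\ell}8\Big).$$
We have $\psi\ge1/2$ in top episodes, and $\sum_\ell\psi(\ell)(n-\ell+1)$ is bounded in terms of $j$. The run therefore contains at most $C_1w_n$ top episodes.

Summing the changes of the size itself gives $0\le n+j\sum_\ell(2B_\ell-K_\ell/2)$. So the run contains at most $C_2n^2w_n$ episodes in total. Here $C_1$ and $C_2$ are integers that depend only on $d$ and $A$.

Consequently, if $G$ holds and none of the first $C_1w_n+1$ top episodes fails, then $o$ is reached within $\tau(C_2n^2w_n+1)$ steps. This respects the time limit when $n\ge\tau(C_2+1)$.

Given the pre-drawn sequences and the past, a top episode succeeds with probability at least $\frac45A^{-\tau}$, because its random actions may agree with the policy of Lemma 7. With Lemma 8, the attempt succeeds with probability at least
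$$\exp(-4j\tau Aw_n)\,\big(\tfrac45A^{-\tau}\big)^{C_1w_n+1}.$$
A sufficiently large $C(d)$ gives the claim. ∎

### 4.4 The Return Time

**Proposition 11** *Let $w_n=o(\log n)$ and $D(M)\le D$. For all $L\ge L_1(D,A,w)$, the time $\Theta$ that* HOME *takes from any state of size at most $L$ satisfies $\mathbb E\,\Theta^2\le L^{12}$.*

**Proof** Since $w_n=o(\log n)$, we have $d(n)\to\infty$. So for all large $n$, Lemma 10 applies with $d=d(n)$ and gives success probability at least $n^{-1/2}$.

Let $n\ge L$ with $L$ large. Consecutive ceilings up to $2n$ differ by at most $\log n$. Unless it has already succeeded, HOME thus makes at least $\lfloor n/\log n\rfloor$ attempts with ceilings in $[n,2n]$. Each succeeds with conditional probability at least $(2n)^{-1/2}$. All attempts with ceilings up to $2n$ take at most $(2n)^4w_{2n}\le n^5$ steps together. Hence $\mathbb P\{\Theta>n^5\}\le e^{-n^{1/3}}$, and
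$$\mathbb E\,\Theta^2\le L^{10}+\sum_{n\ge L}(n+1)^{10}e^{-n^{1/3}}\le L^{12}.\qquad∎$$

### 4.5 Completing the Proof of Theorem 2

A *plan* is a deterministic rule that starts in $o$, chooses actions from the states seen so far, and stops after at least one and at most some fixed number of steps. There are countably many plans. Enumerate them, with repetitions if needed, so that plan $i$ takes at most $i$ steps.

*Tour* $i$ consists of plan $i$ followed by HOME. Let $X_i$ be its reward and $\Lambda_i$ its length, and put $\rho_i:=\mathbb EX_i/\mathbb E\Lambda_i$. Repetitions of a tour are independent and identically distributed.

*Tours approach the benchmark.* We show that $\sup_i\rho_i\ge\rho^*$. Fix $d\geq D(M)$ and repeat the episodes of Lemma 7. By comparison with a random walk that steps down with probability $4/5$, this *descent policy* reaches $o$ from $s$ in at most $C'(|s|+1)$ expected steps for a constant $C'$. Its duration has an exponential tail.

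Let $0\le\rho<\rho^*$. By the definition of stability, some policy and some $t$ satisfy
$$\mathbb E\big[R_t-C'(|s_{t+1}|+1)\big]>\rho t .$$
The left side is a finite-horizon objective, so a deterministic Markov policy achieves this as well. Follow that policy for $t$ steps, then follow the descent policy, and stop at $o$ or after $u$ steps in total.

By Proposition 11, the final call of HOME adds at most $u^6$ times an exponentially small probability to the expected length. For large $u$ the resulting tour has $\mathbb EX_i>\rho\,\mathbb E\Lambda_i$, as required.

*The algorithm.* Let $k:=\lceil\log T\rceil$ and $m:=\lceil\sqrt T\rceil$. Run each of the first $k$ tours $m$ times, and let $\hat\rho_i$ be the total reward of tour $i$ divided by its total length. Then repeat a tour $I$ with largest $\hat\rho_i$.

For large $T$, Proposition 11 gives $\mathbb E\Lambda_i^2\le k^{13}$ for $i\le k$. The first phase therefore takes $o(T)$ expected steps. Since $\Lambda_i\ge1$ and $|X_i-\rho_i\Lambda_i|\le\Lambda_i$, we have $\mathbb E|\hat\rho_i-\rho_i|\le\sqrt{k^{13}/m}$. Hence
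$$\mathbb E\rho_I\ge\max_{i\le k}\rho_i-2k\sqrt{k^{13}/m}\ge\rho^*-o(1).$$

Suppose $T'$ steps remain after the first phase. By Wald's identity, the tours started in these steps have expected total reward at least $\rho_IT'$. Cutting off the last of them loses at most the largest of $T$ tour lengths, whose expectation is at most $\sqrt{Tk^{13}}$. Thus $\mathbb ER_T\ge T\rho^*-o(T)$. ∎

## 5. The Square-Root Bound (Proof of Theorem 3)

We use the following weakened form of the regret bound for the algorithm SCAL of Fruit et al. (2018a). Suppose a weakly communicating MDP has $S$ states, $A$ actions, rewards in $[0,1]$, and optimal bias span at most a known number $H\ge1$. Then, with probability at least $1-\delta$, the regret of SCAL after $t$ steps is $O\big(HS^2A\sqrt t\log^2(SAt/\delta)\big)$.

*A finite MDP.* Let $M'$ consist of the states of size at most $L^2$ and a chain of $J:=L^{13}$ artificial states that leads to $o$. Transitions to level $L^2+1$ are redirected to the start of the chain. Rewards are kept in the *low* states, those of size at most $L$, and are zero elsewhere.

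The algorithm runs SCAL on $M'$. When the real process reaches level $L^2+1$, it calls HOME and simulates the $J$ artificial steps for SCAL. By Proposition 11, such a call takes at most $(L^2+1)^6\le J$ expected steps.

*The bias span.* In $M'$, the state $o$ can be reached from anywhere in at most $DL^2+J$ expected steps. We may redefine the states that cannot be reached from $o$ so that they lead directly to $o$, since the learner never sees them. Then $M'$ is weakly communicating.

If $L\ge2D$, any low state can be reached from $o$ within $2DL\le L^2$ steps with probability at least $1/2$. By repeating this, it can be reached from anywhere in at most $H:=L^{14}$ expected steps when $L$ is large.

Let $\rho$ and $h$ be the optimal gain and bias of $M'$. If $\rho=0$, all low states have mean reward zero and the theorem is trivial. Otherwise the optimality equation shows that a state with zero rewards cannot maximize $h$, so the maximum is attained in a low state $s$. The same equation gives $h(x)\ge h(s)-H$ for all $x$. So the span of $h$ is at most $H$, and no policy earns more than $T\rho+H$ in expectation in $T$ steps of $M'$. Since $M$ and $M'$ agree until the size exceeds $L$,
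$$\mathbb E_\pi R_T\le T\rho+H+T\cdot\mathbb P_\pi\Big\{\max_{t\le T}|s_t|>L\Big\}.\tag{1}$$

*The learner's reward.* Let $\sigma$ be the number of steps of $M'$ that correspond to the first $T$ real steps, counting $J$ for each call of HOME that is triggered. Then $\sigma\le T':=T(J+1)$. Also $\mathbb E\sigma\ge T$, because each call has conditional expected length at most $J$.

Apply the bound for SCAL with $\delta=1/T'^2$ and a union bound over $t\le T'$. The real reward is at least the simulated one, and $M'$ has at most $2L^{13}$ states. Therefore
$$\mathbb E_{\mathfrak A}R_T\ge\rho T-1-O\Big(L^{14}L^{26}A\sqrt{T'}\log^2(ALT)\Big).$$
Together with (1), this proves the theorem. ∎

## 6. The Lower Bound for Logarithmic Width (Proof of Theorem 4)

Let level $n\ge1$ have exactly $w_n$ states. In each state, independently, one uniformly chosen action is *good*. It leads to a uniformly random state of the level below, or stays at $o$ if the state is $o$. All other actions lead to a uniformly random state of the level above. The reward is $1$ in $o$ and $0$ elsewhere. Thus $D(M)=1$ and $\rho^*(M)=1$.

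Put $\beta:=\eta/8$. By the assumption on $w$, there is an integer $K$ with $\sum_{n\ge1}e^{-Kw_n}\le\eta/8$. Let $A=a^2$, where the integer $a$ is so large that
$$K/a\le\beta/2,\qquad 2a^{-\beta/2}\le e^{-K},\qquad 1/A\le\eta/4 .$$

For any algorithm, the process has the same law as the following one. Each state has an independent uniform *rank* in $\{1,\dots,A\}$. The good action in a state of rank $r$ is the $r$-th distinct action tried there.

Call a state *easy* if its rank is at most $a$. The probability that level $n$ has more than $\beta w_n/2$ easy states is at most $2^{w_n}a^{-\beta w_n/2}\le e^{-Kw_n}$. Outside an event of probability $\eta/8$, this happens in no level $n\geq1$. Fix such ranks.

A downward move is possible only from a state that is easy or has already been visited $a$ times. During the first $Kw_n$ visits to level $n$, there are at most $\beta w_n/2+Kw_n/a\le\beta w_n$ such states. Each visit lands on a uniformly random state of the level. So, given everything before the landing state is drawn, the next move is downward with probability at most $\beta$.

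Modify the process so that it moves up forever once some level $n\ge1$ is entered for the $(Kw_n+1)$-th time. Now every step from a positive level is downward with conditional probability at most $\beta$. By comparison with a biased random walk:

- The process reaches $o$ from level $1$ with probability at most $\beta/(1-\beta)\le\eta/4$.
- After any visit to a positive level, it returns to that level with probability at most $2\beta\le1/e$.

The modification therefore takes effect with probability at most $\sum_ne^{-Kw_n}\le\eta/8$.

Finally, the first action stays at $o$ with probability $1/A\le\eta/4$. Altogether, with probability at least $1-\eta$ the learner is in $o$ only at the first step. Hence $\mathbb ER_T\le1+\eta T$. ∎

**Remark 12** For a given horizon only the levels $n\le T$ matter. Taking constant width $w$ and $K=1$, the same proof gives regret at least $(1-\eta)T-1$ for all $T\le\eta e^{w}/8$, with $A$ depending only on $\eta$.

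## 7. The Lower Bound in the Plane (Proof of Theorem 5)

If few actions lead backward, a learner will usually try every way forward before it finds a way back. In a binary tree this makes it get lost, but a tree has too many vertices to fit in the plane. Stretching its edges into long paths does not help, since one lucky guess on a path lets the learner turn around and work its way back. We therefore build *cables*, in which turning around takes several lucky guesses, and then cables made of cables.

### 7.1 The Construction

A *network* is a directed graph on a subset of $\mathbb N^2$, whose points we write as (column, row), with the following properties.

- Every edge leads from some column $t$ to column $t+1$. For each $t$, the rows are partitioned into *cells* of one row or two consecutive rows, and each edge leaving column $t$ stays in its cell.
- The vertex $o=(0,0)$ is the only vertex without an incoming edge. Its only edge leads to $(1,0)$ and has the cell $\{0\}$.
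- Every vertex has an outgoing edge, except in the last column of a finite network.

In-degrees and out-degrees are thus at most two. The out-neighbors of a vertex are its *children*.

The *refinement of depth* $h$ replaces each vertex $v\ne o$ by $2^h$ *copies* $v_1,\dots,v_{2^h}$. The vertex $o$ keeps a single copy. Each edge $(u,v)$ is replaced by a *cable*, built as follows.

1. Each copy $u_i$ has an edge to the root of its own complete binary out-tree of depth $h$.
2. Each copy $v_l$ has an edge from the root of its own binary in-tree, which has one leaf for each copy of $u$.
3. Leaf $l$ of out-tree $i$ has an edge to leaf $i$ of in-tree $l$.
4. Every edge is subdivided at least once.

The *rear* of the cable consists of the out-trees, from the copies of $u$ up to the leaves. The rest is its *front*. Its *inner* vertices are those that are not copies of $u$ or $v$. A *branch* is a path from a copy of $u$ to a leaf of its out-tree. Each branch passes through $h$ branching vertices of the tree, called *forks*, no two of which are adjacent.

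Appendix A shows that for large $h$ the refinement can be drawn as a network in which each cable has at most $2^{9h}/4$ vertices. Moreover, the drawing of an initial segment of columns depends only on that segment.

Fix a large even number $h_0\ge500$, and put
$$h_k:=h_0+2k,\qquad N_k:=2^{9h_k}.$$
Let $\Gamma_K^K$ be the single edge from $o$ to $(1,0)$. For $k<K$, let $\Gamma_k^K$ be the refinement of $\Gamma_{k+1}^K$ of depth $h_k$. Every network begins with the edge $\Gamma^K_K$, so $\Gamma_k^K$ is an initial segment of $\Gamma_k^{K+1}$. The unions $\Gamma_k:=\bigcup_K\Gamma_k^K$ are infinite networks, and **$\Gamma_k$ is the refinement of $\Gamma_{k+1}$ of depth $h_k$.**

The MDP lives on $\Gamma:=\Gamma_0$ and has $A=2m+2$ actions, where $m:=4N_0^4$. In each vertex, $2m$ *forward* actions are divided equally among the outgoing edges. Two *backward* actions are divided equally among the incoming edges, and in $o$ they stay at $o$. The actions are labeled uniformly at random, independently in each vertex. The reward is $1$ in $o$ and $0$ elsewhere.

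Every vertex $(t,x)$ has $x\le t$, so its size is $t$. Properties 1–4 of the theorem follow.

### 7.2 Walks and Their Defects

A *closed walk* is a finite walk from $o$ to $o$ that may traverse edges in both directions. A closed walk in $\Gamma_k$ induces one in $\Gamma_{k+1}$: list the vertices whose copies it visits, and delete consecutive repetitions. A closed walk in $\Gamma_0$ thus induces one in every $\Gamma_k$.

For a vertex $v\ne o$ of $\Gamma_k$ we define three kinds of *defect* of the induced walk.

- $v$ is a *dead end* if $v$ is visited but none of its children is.
- $v$ is a *slip* if the walk steps backward from $v$ and some child of $v$ is never visited.
- An edge $(v,v')$ is a *miss* if $v$ is visited but $v'$ is not.

Two dead ends are never adjacent. Moreover, starting from any visited vertex other than $o$ and repeatedly passing to a visited child, one arrives at a dead end. We call such a path a *continuation*.

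Each defect has a *region* in $\Gamma_0$. The *core* of a vertex of $\Gamma_k$ is the set of its iterated copies in $\Gamma_0$. The *interior* of an edge is the set of the other vertices of $\Gamma_0$ that arise from refining this edge $k$ times. Cores and interiors partition $\Gamma_0$, and the interior of an edge can be entered only from the cores of its two ends.

The region of a dead end or slip at $v$ is the core of $v$ together with the interiors of all edges at $v$. The region of a miss at $(v,v')$ is the core of $v$ together with the interior of that edge. Distinct nonadjacent vertices have disjoint regions.

### 7.3 A Product Inequality

Defects depend on the learner's adaptive choices, so they are not independent. To handle this we give the learner more power. A *prober* repeatedly picks any vertex of $\Gamma_0$ and any action, sees where that action leads, and may stop at any time. Its *transcript on* a set $U$ is the list of its probes at vertices of $U$, with their outcomes.

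The *value* of a set $\mathcal E$ of transcripts on $U$ is the supremum, over probers that probe only in $U$, of the probability of stopping with a transcript in $\mathcal E$.

**Lemma 13** *Let $U_1,\dots,U_r$ be disjoint, and let $\mathcal E_i$ be a set of transcripts on $U_i$ with value at most $q_i>0$. Then every prober satisfies*
$$\mathbb E\Bigg[\mathbb 1\{\text{it stops}\}\prod_{i:\ U_i\text{ is probed}}\frac{\mathbb 1\{\text{its transcript on }U_i\text{ is in }\mathcal E_i\}}{q_i}\Bigg]\le1 .$$

**Proof** Let $Z_i=1$ as long as $U_i$ has not been probed. Afterwards, let $Z_i$ be $1/q_i$ times the best probability of ending in $\mathcal E_i$ by further probing in $U_i$, given the current transcript on $U_i$.

The labelings are independent. So, given the whole history, the law of the labelings in $U_i$ depends only on the transcript on $U_i$. A probe in $U_i$ therefore changes only $Z_i$, and does not increase it in expectation. For the first such probe, this uses that the value is at most $q_i$.

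Hence $\prod_iZ_i$ is a nonnegative supermartingale that starts at $1$. When the prober stops, it is at least the product in the statement. ∎

A transcript on the region of a defect *shows* that defect if its moves are exactly the moves made from that region by some closed walk in $\Gamma_0$ that has the defect. Such a transcript is never empty. The value of a defect is the value of the set of transcripts that show it. Let $\delta_k$, $\varepsilon_k$ and $q_k$ be the suprema of the values of dead ends, slips and misses in $\Gamma_k$.

For $k=0$, each region is a single vertex. A dead end requires that the first action tried is backward. A slip requires that a backward action is found before any action leading to a certain child. A miss requires that the first action does not lead to $v'$. Thus
$$\delta_0\le\frac1{m+1},\qquad\varepsilon_0\le\frac4{m+2},\qquad q_0\le\frac{m+2}{2m+2}\le\frac35.\tag{2}$$

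### 7.4 From One Scale to the Next

Fix $k$, and write $h=h_k$ and $N=N_k$. Consider a closed walk $W$ in $\Gamma_k$. Call a cable *slippery* if at least $h/2$ forks on one of its branches are slips of $W$.

**Lemma 14** *Suppose $W$ travels within the cable $(u,v)$ from its front to a copy of $u$, and the cable is not slippery. Then there are $h/2$ distinct vertices, each of which is either an inner dead end of the cable or a visited copy of $v$.*

**Proof** After its last vertex in the front, this part of $W$ enters one out-tree through a leaf and stays in it until it reaches a copy of $u$. So it steps backward from all $h$ forks of one branch. At least $h/2$ of these are not slips, and their children off the branch are therefore visited.

These children lead to disjoint sets of leaves of the same out-tree, and hence to disjoint sets of in-trees. Their continuations are thus disjoint up to and including the copies of $v$. Each continuation either ends inside the cable or reaches a copy of $v$. ∎

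**Lemma 15** *With $\sigma_k:=4\cdot8^{h}\varepsilon_k^{h/2}$, we have*
$$\delta_{k+1}\le\sigma_k+N^2\delta_k^2,\qquad q_{k+1}\le q_k+N\delta_k,\qquad\varepsilon_{k+1}\le\sigma_k+N\delta_k+2q_k^{h/2}.$$

**Proof** Let $v\ne o$ be a vertex of $\Gamma_{k+1}$. Its copies and the inner vertices of its at most four cables form a set of at most $N$ vertices of $\Gamma_k$, which we call *nearby*. Their regions lie in the region of $v$.

We show that each defect at $v$ forces one of several combinations of defects in $\Gamma_k$, whose regions lie in the region of the original defect. A transcript that shows the original defect then shows one of these combinations, with the same closed walk as witness. So a union bound and Lemma 13 apply.

A slippery cable at $v$ is witnessed by a choice of a cable, one of its at most $4^h$ branches, and one of at most $2^h$ sets of $h/2$ forks. These forks have disjoint regions. All such choices together contribute at most $\sigma_k$.

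*Dead ends.* Suppose that $v$ is a dead end and that no cable at $v$ is slippery. The induced walk must step backward from $v$, so Lemma 14 applies to an incoming cable. There are two cases.

- If $W$ visits the front of an outgoing cable, it must come back to a copy of $v$, because the far end is not visited. Lemma 14 then gives $h/2$ dead ends in that cable.
- Otherwise, continuations from distinct copies of $v$ stay in distinct out-trees. The $h/2$ vertices obtained from the incoming cable then lead to $h/2$ distinct dead ends.

In both cases there are two distinct nearby dead ends. They are not adjacent, so their regions are disjoint. These pairs contribute at most $N^2\delta_k^2$.

*Misses.* Suppose that $(v,v')$ is a miss. Let $z_i$ be the child of the copy $v_i$ in the cable $(v,v')$. If some $z_i$ is visited, its continuation ends in an inner dead end of this cable. This contributes at most $N\delta_k$.

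Otherwise no $z_i$ is visited. The regions of the edges $(v_i,z_i)$ are disjoint, and each can then be entered only through the core of $v_i$. So every one of these regions from which a move is made shows a miss. There is at least one such region. By Lemma 13, this contributes at most $q_k$.

*Slips.* Suppose that $v$ is a slip with unvisited child $v'$. Slippery cables and nearby dead ends contribute at most $\sigma_k+N\delta_k$.

If there are none, Lemma 14 shows that at least $h/2$ copies of $v$ are visited. As in the previous case, no $z_i$ in the cable $(v,v')$ is visited. So moves are made from at least $h/2$ of the regions of the edges $(v_i,z_i)$, and every such region shows a miss. By Lemma 13 this contributes at most $q_k^{h/2}$ for each of the at most two choices of $v'$. ∎

### 7.5 Completing the Proof of Theorem 5

We claim that for all $k$,
$$\delta_k\le N_k^{-4},\qquad\varepsilon_k\le2^{-120},\qquad q_k\le\frac35+\sum_{i<k}N_i^{-3}\le\frac23 .\tag{3}$$
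For $k=0$ this follows from (2) and the choice of $m$. If (3) holds for $k$, then $\sigma_k\le4\cdot2^{-57h_k}\le N_k^{-6}$. Since $h_k\ge500$ and $N_{k+1}=2^{18}N_k$, Lemma 15 gives
$$\delta_{k+1}\le2N_k^{-6}\le N_{k+1}^{-4},\qquad \varepsilon_{k+1}\le N_k^{-6}+N_k^{-3}+2(2/3)^{250}\le2^{-120},$$
and $q_{k+1}\le q_k+N_k^{-3}$. This proves (3).

A learner that is stopped at its first return to $o$ is a prober, because the rewards carry no information about the labels. Suppose it leaves $o$ in the first step and later returns. Its trajectory is then a closed walk in $\Gamma_0$.

Let $k$ be the largest index for which the induced walk in $\Gamma_k$ leaves $o$. This index exists because the walk is finite, while the core of the child of $o$ in $\Gamma_k$ moves to infinity with $k$. Since the walk in $\Gamma_{k+1}$ stays at $o$, the walk in $\Gamma_k$ stays inside the first cable. It has a dead end among the at most $N_k$ vertices of this cable.

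Including the possibility that the first action stays at $o$, the probability of ever being in $o$ again is therefore at most
$$\frac1{m+1}+\sum_{k\ge0}N_k\delta_k\le\frac1{m+1}+\sum_{k\ge0}N_k^{-3}.$$
This is at most $\eta$ when $h_0$ is large enough. ∎

## 8. Open Problems

The construction for Theorem 5 uses diagonal moves to let paths cross. We do not know whether a learner who sees its coordinates can always find its way back when only the four nearest-neighbor moves are possible. Both lower bounds also use a large number of actions, and the smallest number for which they hold is open.

Theorems 2 and 4 do not cover irregular widths for which $w_n/\log n$ has lower limit zero without converging. We also do not know whether the threshold remains logarithmic when every move is required to be reversible. Finally, our dependence on the local diameter is certainly far from the best one could hope for, and we have not tried to optimize it.

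## Appendix A. Drawing a Refinement

Put $g:=2^h$ and $B:=40g^2$. For a common length $\Lambda$ specified below, place the copies of a vertex $(t,x)$ at the points $(t\Lambda,\,xB+2i)$ with $0\le i<g$. The single copy of $o$ is placed at $(0,0)$.

A cell of the original network thus receives its own rectangle of $B$ or $2B$ rows between columns $t\Lambda$ and $(t+1)\Lambda$. The cell contains at most four edges. Before subdivision, their cables have at most $20g^2$ edges and $16g^2$ inner vertices in total, and all in-degrees and out-degrees are at most two.

We draw each rectangle from left to right. Every edge that has been started but not finished occupies one row and is extended horizontally by subdivision vertices. The contents of two consecutive rows can be exchanged in one step, using the two diagonals. Any rearrangement of the rows therefore takes at most $(2B)^2$ steps.

1. In the first step, each copy sends its first outgoing edge to its own row and its second, if any, to the next row.
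2. Treat the inner vertices in topological order. For each, rearrange the rows so that its incoming edges lie in two consecutive rows that contain nothing else. Lead them into the vertex in one step, and lead its outgoing edges out in the next step.
3. Rearrange the rows so that the edges into each copy in the last column lie in its row and the next one. Finish them in the last step.

Every edge is subdivided at least once, and each step acts on disjoint pairs of consecutive rows. After padding with horizontal steps, all rectangles use the same number $\Lambda=O(g^6)$ of steps. The result is a network.

Each cable has at most $2B(\Lambda+1)=O(g^8)$ vertices, which is at most $2^{9h}/4$ for large $h$. With a fixed rule for the choices above, the drawing of a rectangle depends only on its cell. Hence the drawing of an initial segment depends only on that segment. ∎
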